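# Dense Convolutional Networks Cannot Be Compressed Beyond the Weak Regularity Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Rauchwerger, Jegelka and Levie used the weak regularity lemma to $\epsilon$-approximate every dense ReLU network by one whose width is exponential in $1/\epsilon^2$. They proposed extending this analysis to convolutional networks. We determine how far the extension goes for networks with dense channel connections and global average pooling. For depthwise separable networks, $2^{\Theta(1/\epsilon^2)}$ channels are necessary and sufficient in the worst case over all signal lengths. The lower bound holds against approximants of any fixed depth and weight bound, however their filters are chosen. By comparison, width $O(1/\epsilon^2)$ suffices for fully connected networks. For general convolutions, no bound is independent of the signal length $N$. Up to a factor $\log^2N$ and a change of constants, the optimal width equals the largest message length of a shift-invariant, constant-query locally decodable code of length $N$. At a small fixed accuracy it therefore exceeds every power of $\log N$.

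## 1 Introduction

Convolutional networks are commonly made cheaper in two ways. One can reduce the number of channels, or one can factor each layer into per-channel filters followed by a channel-mixing matrix [Cho17, How17]. Both practices raise the question of how many channels a network can put to use.

For fully connected networks, Rauchwerger, Jegelka and Levie [RJL26] proved that width *saturates*. Suppose every neuron averages the previous layer with bounded weights. Then the network is uniformly $\epsilon$-close to one of the same kind whose width does not depend on the original width. They deduced that such networks are not universal. Their proof applies the weak regularity lemma [FK99] to the computational graph, and the resulting width is exponential in $1/\epsilon^2$ and doubly exponential in the depth. They give no lower bound on this width, and they suggest convolutional architectures as the next case. We ask: **Does width saturate in convolutional networks, and is the exponential cost of the regularity lemma ever necessary?**

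Conlon and Fox [CF12] showed that weak regular *partitions* can require $2^{\Omega(1/\epsilon^2)}$ parts. This does not give a lower bound for networks, since two networks can compute nearly the same function with unrelated weights. Indeed, random sampling compresses norm-bounded fully connected networks to polynomial size [BK18, EW20, Che23]. For analytic activations in fixed input dimension, polylogarithmic width suffices [WWZ26]. The guarantees for convolutional filter pruning in [LBL20] hold relative to a data distribution. We study the uniform error, as [RJL26] does.

The closest work on lower bounds comes from coding theory. Briët, Dvir and Gopi [BDG17] showed that uniform approximation by *random sampling* fails, for functions without influential variables, exactly when good locally decodable codes exist. Briët and Green [BG20] transferred such a code to the integers and compared it with an entropy bound for nilsequences. Our result on general convolutions uses both ideas. We know of no earlier result showing that regularity-based compression of a class of networks is optimal.

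**Contributions.**

1. Dense separable networks saturate at width $2^{\Theta(1/\epsilon^2)}$ (Theorem 1). For a fixed per-layer weight bound larger than one, the doubly exponential dependence on depth is also necessary.
2. The hard networks are explicit, have two hidden layers, and use only shifts as filters. They remain hard for deeper, non-separable approximants with any fixed weight bound (Theorem 2).
3. General dense convolutional networks do not saturate uniformly in the signal length. Their optimal width is governed, from above and below, by shift-invariant locally decodable codes (Theorem 3 and Corollary 1).

## 2 Preliminaries

**Signals and Filters.** A signal is a function on $\mathbb Z_N$. Averages $\mathbb E_t$ and norms $\|\cdot\|_p$ of signals use the uniform probability measure. A filter $w:\mathbb Z_N\to\mathbb R$ acts by $(w\star x)(t)=\sum_sw(s)x(t+s)$, and $|w|_1=\sum_s|w(s)|$. We write $\sigma=\mathrm{ReLU}$.

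**Convolutional Networks.** A network of depth $L\ge2$ has $d_\ell$ channels in layer $\ell$, with $d_L=1$. Its input $x=h^{(0)}$ consists of $d_0$ signals with values in $[0,1]$. It computes
$$
z_i^{(\ell)}=\frac1{d_{\ell-1}}\sum_{j}w^{(\ell)}_{ij}\star h_j^{(\ell-1)}+b_i^{(\ell)},\qquad h_i^{(\ell)}=\sigma(z_i^{(\ell)}),\qquad \Theta(x)=\mathbb E_t\,z^{(L)}(t).
$$
Its *width* is $\max_{1\le\ell<L}d_\ell$. The norm $\|\Theta\|_\infty$ is the supremum over all inputs.

**Definition 1 (Dense and separable networks).** Let $C\ge1$. A network is *$C$-dense* if all its filters and biases satisfy $|w_{ij}|_1\le C$ and $|b_i|\le C$. It is moreover *separable* if in every layer $w_{ij}=W_{ij}\mu_j$, with scalars $|W_{ij}|\le C$ and filters $|\mu_j|_1\le1$.

**Choice of the Denseness Notion.** For $N=1$ and equal hidden widths, both classes are the scalar-output $B$-strongly dense networks of [RJL26], with $B=(L+2)C$. For $N>1$, denseness is imposed on the graph of channels: no channel can dominate the next layer. Filters may be local, dilated or global. Proposition 1 treats the stricter notion in which they must also be spread over space.

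**Normalization.** Divide the weights of a $C$-dense network by $C$, and its layer-$\ell$ biases by $C^\ell$. The result is a $1$-dense network computing $\Theta/C^L$. In a $1$-dense network, $0\le h^{(\ell)}\le\ell+1$, and every layer is nonexpansive for the norm $\mathbb E_j\|h_j\|_p$.

**Saturation Width.** Let $m_{\rm sep}(C,L,\epsilon)$ be the least $m$ such that every $C$-dense separable network of depth $L$, for any $N$ and $d_0$, is within $\epsilon$ of such a network of width at most $m$. Define $m_{\rm conv}(C,L,\epsilon,N)$ in the same way for all $C$-dense networks with one input channel and signal length $N$.

## 3 Model Compression for Separable Networks

The proofs for this section are in Appendices A and B.

**When Monte Carlo Compression Works.** In [RJL26], sampling is set aside because a good sample may depend on the input. If the filters are spread out, a standard uniform law of large numbers removes this difficulty.

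**Proposition 1.** Suppose all filters of a $C$-dense network of depth $L$ satisfy $\max_s|w(s)|\le C/(\rho N)$. Then the network is within $\epsilon$ of one obtained by sampling $\lceil 64L^4C^{2L}/(\rho\epsilon^2)\rceil$ channels in each hidden layer.

The case $N=\rho=1$ shows that the exponential width in [RJL26] is unnecessary for fully connected networks with scalar output. It becomes necessary once each channel may be shifted before the channels are mixed.

**Theorem 1 (Saturation Width of Separable Networks).** There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let $C\ge1$, $L\ge3$ and $0<\epsilon\le1$, with $C^L/\epsilon\ge c_1L^6$. Then
$$
c_2\,L^{-10}\,\frac{C^{2L}}{\epsilon^2}\ \le\ \log m_{\rm sep}(C,L,\epsilon)\ \le\ c_3\,L^{4}\,\frac{C^{2L}}{\epsilon^2}.
$$
The lower bound holds even if the approximant need not be separable.

**The Hard Networks.** Let $n$ be a multiple of $2^k$, let $p_1,\dots,p_n>n$ be distinct primes, and put $N=\prod_ap_a$. Identify $\mathbb Z_N$ with $\bigoplus_a\mathbb Z_{p_a}$, with standard generators $e_a$. Choose *labels* $v_1,\dots,v_n\in\{\pm1\}^k$ so that each sign vector occurs equally often. On the torus $\mathbb T^k=(\mathbb R/\mathbb Z)^k$, set
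$$
S_v(y)=\frac1{2k}\sum_{j=1}^kv_j\cos2\pi y_j,\qquad S=S_{\mathbf 1},\qquad\gamma=\int|S|.
$$
For an input with $k$ channels, let $h_v=\sigma\big(\frac1k\sum_jv_j(x_j-\frac12)\big)$, and define
$$
\Theta_{k,n}(x)=\mathbb E_t\,\sigma\Big(\frac1{2n}\sum_{a=1}^nh_{v_a}(t+e_a)+\frac{h_{\mathbf 1}(t)+h_{-\mathbf 1}(t)}4-\frac\gamma2\Big).
$$
This is a $1$-dense separable network of depth $3$. Its first layer consists of the channels $h_{v_a}$ and $n/2$ copies each of $h_{\mathbf 1}$ and $h_{-\mathbf 1}$.

**Theorem 2 (Incompressibility).** There are absolute constants $c_0\in(0,1]$ and $k_0$ with the following property. Let $k\ge k_0$, $K\ge1$, $L\ge2$ and $\lambda=c_0/(12KL)$, and suppose
$$
7Lm^2k^2\le\lambda^4\exp(2\lambda^8k).\tag{1}
$$
If $n$ is sufficiently large, every $1$-dense network $\Phi$ of depth $L$ and width at most $m$ satisfies
$$
\|\Theta_{k,n}-K\Phi\|_\infty>\frac{c_0\lambda}{5\sqrt k}.
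$$

Taking $K=C^L$ shows that approximants of any fixed depth and weight bound need $2^{\Omega(1/\epsilon^2)}$ channels.

**Overview of the Approach.** Given $\Phi$, we build two distributions of inputs from random homomorphisms $\mathbb Z_N\to\mathbb T^k$. In the first, each shift $e_a$ maps to a uniform point. In the second, a fraction of order $\lambda$ of the shifts map to points correlated with their labels. The hard network detects the difference at order $\lambda/\sqrt k$.

We plant these correlations only on labels to which the filters of $\Phi$ give little mass. Each filter of $\Phi$ then maps to a few atoms, a part of expected mass at most $\lambda^2$, and a part that is spread over the torus. The atoms have almost the same law under both distributions. The spread part nearly annihilates every centered hidden signal, because a dense first layer makes those signals insensitive to each coordinate. So $\Phi$ responds only at order $\lambda^2/\sqrt k$.

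## 4 Model Compression for General Convolutions

In a general layer, each *pair* of channels has its own filter. The optimal width then depends on $N$. The proofs for this section are in Appendix C.

**Definition 2 (Shift-invariant codes).** Let $q\ge2$. A *$q$-test* is a convex combination of functions on $[q]^{\mathbb Z_N}$ of the form
$$
\xi\mapsto\mathbb E_t\,g\big(\xi(t+s_1),\dots,\xi(t+s_q)\big),\qquad g:[q]^q\to[-1,1].
$$
Let $\kappa_q(N)$ be the largest $k$ for which there are $q$-tests $T_1,\dots,T_k$ and words $\xi_z$, $z\in\{\pm1\}^k$, with $z_iT_i(\xi_z)\ge1/q$ for all $i$ and $z$.

The map $z\mapsto\xi_z$ is a $q$-query locally decodable code in the sense of [KT00]. To decode $z_i$, sample a term of $T_i$ and a position $t$, and output a random sign whose mean is the value of $g$. Corrupting a fraction $\delta$ of the word changes $T_i$ by at most $2q\delta$.

**Theorem 3 (Compression and Local Decoding).** Fix $C\ge1$ and $L\ge2$.

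1. For every $q$ there is $\epsilon_q>0$, depending only on $q$, such that $m_{\rm conv}(C,L,\epsilon_q,N)=\Omega(\kappa_q(N)/\log^2N)$.
2. For every $\epsilon>0$ there is $q$ such that $m_{\rm conv}(C,L,\epsilon,N)=O(\kappa_q(N))$.

The implied constants do not depend on $N$.

The second bound is attained by sampling channels, while the first applies to every approximant. Known results on codes now give explicit estimates.

**Corollary 1 (No Saturation).** Fix $C$ and $L$. For every $r\ge2$ there are $\epsilon,c>0$ such that, for all large $N$,
$$
m_{\rm conv}(C,L,\epsilon,N)\ge\exp\Big(c\,\frac{(\log\log N)^r}{(\log\log\log N)^{r-1}}\Big).
$$
The hard functions are computed with one hidden layer of dilated filters having $2^r$ taps. Conversely, for every $\epsilon>0$ there is $\alpha>0$ with $m_{\rm conv}(C,L,\epsilon,N)=O(N^{1-\alpha})$.

Thus four taps already force more than polylogarithmically many channels. The corollary uses matching vector codes. Shorter codes appear in the recent preprint [PSM26]. We have not checked whether they can be made shift-invariant; if they can, Theorem 3 improves the corollary.

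## 5 Conclusion

At fixed depth and weight bound, the width needed to compress a dense network is polynomial in $1/\epsilon$ for fully connected layers, $2^{\Theta(1/\epsilon^2)}$ for separable convolutions, and unbounded for general convolutions. For separable convolutions, the weak regularity lemma is optimal up to the constant in the exponent.

Our lower bounds concern the uniform error and approximants with bounded weights. The signal length in Theorem 2 is very large, and we have not optimized it. The power of $L$ in Theorem 1 and the growth of $\kappa_q(N)$ remain undetermined, as does the saturation width of attention layers.

## References

- [AR94] N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- [BDG17] J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. arXiv:1609.06355.
- [BG20] J. Briët, B. Green. Multiple correlation sequences not approximable by nilsequences. arXiv:2010.14960.
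- [BK18] A. Barron, J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
- [CF12] D. Conlon, J. Fox. Bounds for graph regularity and removal lemmas. *GAFA*, 2012.
- [Che23] Z. Chen. Neural Hilbert ladders: multi-layer neural networks in function space. arXiv:2307.01177.
- [Cho17] F. Chollet. Xception: deep learning with depthwise separable convolutions. *CVPR*, 2017.
- [Efr12] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.
- [EW20] W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- [Gro00] V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 2000.
- [How17] A. Howard et al. MobileNets. arXiv:1704.04861.
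- [KT00] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.
- [LBL20] L. Liebenwein, C. Baykal, H. Lang, D. Feldman, D. Rus. Provable filter pruning for efficient neural networks. *ICLR*, 2020.
- [MV03] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.
- [PSM26] Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483.
- [RJL26] L. Rauchwerger, S. Jegelka, R. Levie. Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [WWZ26] H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752.

## A Proofs of the Upper Bounds

By normalization we take $C=1$ and aim for error $\epsilon/C^L$.

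**Sampling Channels.** For a class $\mathcal F$ of functions on $[d]$, let
$$
\mathrm{Rad}_m(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{a\le m}\theta_af(j_a),
$$
with independent uniform signs $\theta_a$ and indices $j_a$. For a hidden layer $\ell$ and a channel $i$ of layer $\ell+1$, let $\mathcal F_{\ell,i}$ consist of the functions
$$
f_{u,x}(j)=\mathbb E_t\,u(t)\big(w^{(\ell+1)}_{ij}\star h_j^{(\ell)}\big)(t),
$$
where $x$ is any input and $u\in\{\pm1\}^{\mathbb Z_N}$.

**Lemma 1.** Some sample of $m$ channels per hidden layer gives uniform error at most $2L\max_{\ell,i}\mathrm{Rad}_m(\mathcal F_{\ell,i})$.

*Proof.* Sample uniformly with replacement, independently in each layer. Let $E_\ell$ be the supremum over inputs of the $L^1$ error of $z^{(\ell)}$, averaged over the sampled channels. Then $E_1=0$.

By $L^1$ duality, $E_{\ell+1}$ is at most $E_\ell$ plus the average, over the retained channels $i$ of layer $\ell+1$, of
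$$
\sup_{f\in\mathcal F_{\ell,i}}\Big(\frac1m\sum_af(j_a)-\mathbb E_jf(j)\Big).
$$
By symmetrization, this supremum has expectation at most $2\,\mathrm{Rad}_m(\mathcal F_{\ell,i})$. Sum over the layers. ∎

*Proof of Proposition 1.* Every filter satisfies $\sum_sw(s)^2\le1/(\rho N)$. For any family $(w_j)$ of such filters, the class $\{j\mapsto\sum_sw_j(s)u(s):|u|\le1\}$ has Rademacher complexity at most
$$
\frac1m\,\mathbb E\sum_s\Big(\sum_aw_{j_a}(s)^2\Big)^{1/2}\le(\rho m)^{-1/2}.
$$
Write $f_{u,x}(j)=\mathbb E_tU_j(t)h_j(t)$ with $U_j(t)=\sum_sw_{ij}(s)u(t-s)$. It suffices to bound the complexity for each fixed $t$.

The class $j\mapsto U_j(t)$ has complexity at most $(\rho m)^{-1/2}$. By the contraction inequality and averaging over the previous layer, the class $j\mapsto h_j(t)$ has complexity at most $L(\rho m)^{-1/2}$. We have $Uh=\frac L4[(U+h/L)^2-(U-h/L)^2]$, and squaring is $4$-Lipschitz on $[-2,2]$. Contraction therefore gives $\mathrm{Rad}_m(\mathcal F_{\ell,i})\le4L(\rho m)^{-1/2}$. Apply Lemma 1. ∎

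*Proof of the upper bound in Theorem 1.* We follow [RJL26], and in addition average the filters of merged channels. Put $\delta=\epsilon/(3L^2C^L)$.

We use the weak regularity lemma [FK99] in the following form. The rows and the columns of a matrix $W$ with entries in $[-1,1]$ can each be partitioned into at most $2^{1/\delta^2}$ classes, so that the block average $\bar W$ satisfies
$$
\mathbb E_i\big|\mathbb E_j(W-\bar W)_{ij}u_j\big|\le\delta\max_j|u_j|\qquad\text{for all }u.
$$
Indeed, a violation is witnessed by two sign vectors, and refining by them increases $\mathbb E\bar W_{ij}^2$ by more than $\delta^2$.

Replace every $W^{(\ell)}$ by $\bar W^{(\ell)}$, and round the biases toward zero to multiples of $\delta$. Apply the inequality at each position $t$, with $u_j=(\mu_j\star h_j)(t)$. The output changes by at most $\sum_{\ell\le L}(\ell+1)\delta\le2L^2\delta$.

The *type* of a channel in hidden layer $\ell$ consists of its row class in $\bar W^{(\ell)}$, its bias, and its column class in $\bar W^{(\ell+1)}$. There are at most $T=3\cdot4^{1/\delta^2}/\delta$ types. Channels of type $\tau$ carry the same signal $h_\tau$ and have the same outgoing scalars. Let $\alpha_\tau$ be their proportion and $\mu_\tau$ the average of their outgoing filters. The next layer then computes
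$$
z_i=\sum_\tau\alpha_\tau\bar W_{i\tau}(\mu_\tau\star h_\tau)+b_i.
$$
Take $m=\lceil T/\delta\rceil$. Use $\lfloor\alpha_\tau m\rfloor$ channels of type $\tau$ with outgoing filter $\mu_\tau$, and pad with zero channels to width $m$. Each hidden layer loses a proportion at most $T/m\le\delta$, which costs at most $L\delta$. The total error is at most $3L^2\delta$, and $\log m=O(\delta^{-2})$. ∎

## B Proof of the Exponential Lower Bound

Fix $k,K,L,m$ as in Theorem 2 and a small $\eta>0$. The parameters $D,R,\delta,Z$ below depend only on these. The notation $o(1)$ refers to $n\to\infty$ and is uniform in $\Phi$.

Write $e(u)=e^{2\pi iu}$. For $s\in\mathbb Z_N$, let $\operatorname{supp}s=\{a:s_a\ne0\}$, and let $|\operatorname{supp}(s-s')|$ be the *distance* between $s$ and $s'$. Lipschitz constants on tori refer to the $\ell^\infty$ metric.

### B.1 Random Inputs

The construction uses the factors $1\pm\cos$ of a classical Riesz product. Given a set $I\subseteq[n]$ of *planted* indices, draw independent points $g_a\in(p_a^{-1}\mathbb Z/\mathbb Z)^k$ as follows.

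- If $a\notin I$, then $g_a$ is uniform.
- If $a\in I$, draw a uniform sign $\theta_a$. Then draw the coordinates independently, with $\Pr(g_{a,j}=u)=(1+\theta_av_{a,j}\cos2\pi u)/p_a$.

The map $\varphi(s)=\sum_as_ag_a$ is a homomorphism $\mathbb Z_N\to\mathbb T^k$. The input is
$$
x_j(t)=X_j(\varphi(t)),\qquad X_j(y)=\tfrac12(1+\cos2\pi y_j).
$$
For every fixed $I$ we have two facts.

- **(F1)** $\mathbb E\,e(\varphi_j(s))=0$ for every $j$ and every $s\neq0$. This holds because each $g_{a,j}$ is uniform after averaging over $\theta_a$.
- **(F2)** If $t_1,\dots,t_k\in\mathbb Z_N$ and some $\operatorname{supp}t_j$ is not contained in $I$, then $\mathbb E\,e(\sum_j\varphi_j(t_j))=0$.

In B.3 we choose a set $J\subseteq[n]$, depending on $\Phi$, with $|J|\ge n/3$. Under $\mathbb P_\lambda$, the set $I$ contains each element of $J$ independently with probability $\lambda$. Under $\mathbb P_0$ it is empty.

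**Lifting to the Torus.** A signed measure $\nu$ on $\mathbb T^k$ acts by $(\nu\star H)(y)=\int H(y+u)\,d\nu(u)$. The *lift* of a network has inputs $X_j$ and filters $\varphi_*w=\sum_sw(s)\delta_{\varphi(s)}$. Each signal of the network is its lifted signal composed with $\varphi$.

Call $H:\mathbb T^k\to\mathbb R$ *admissible* if it is $\pi$-Lipschitz and changes by at most $1/k$ when one coordinate is changed arbitrarily. Consider any network on $\mathbb T^k$ with inputs $X_j$ and filters of total variation at most $1$. Its first-layer pre-activations are averages of $k$ functions, the $j$th of which depends only on $y_j$, is $\pi$-Lipschitz, and has oscillation at most $1$. They are therefore admissible. Filtering, averaging, adding constants and applying $\sigma$ preserve admissibility, so all later signals are admissible too.

Let $F$ be the product Fejér kernel with spectrum in $[-D,D]^k$. Choose $D$ so that $\|H-F\star H\|_\infty\le\eta$ for all $\pi$-Lipschitz $H$, and assume $n>2D$.

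For $0<\|\xi\|_\infty\le D$, any unplanted index shows that $\Pr(\langle\xi,\varphi\rangle\equiv0)\le\lambda^n+1/n$. So with probability $1-o(1)$, all these characters are nontrivial on $\mathbb Z_N$. In that case
$$
\Big|\mathbb E_tH(\varphi(t))-\int H\Big|\le2\eta\quad\text{for all $\pi$-Lipschitz }H.\tag{2}
$$
In expectation, we may therefore replace pooling by integration over $\mathbb T^k$ at a cost of $2\eta+o(1)$.

### B.2 The Response of the Hard Network

**Lemma 2.** There are absolute constants $c_0\in(0,1]$ and $k_0$ such that, for $k\ge k_0$,
$$
\mathbb E_\lambda\Theta_{k,n}-\mathbb E_0\Theta_{k,n}\ge c_0\lambda/\sqrt k-4\eta-o(1).
$$

*Proof.* The integrated lift is
$$
\int\sigma\Big(\frac{|S|-\gamma}4+\frac V2\Big),\qquad V(y)=\frac1n\sum_a\sigma\big(S_{v_a}(y+g_a)\big)-\frac\gamma2.
$$
An unplanted summand has mean $\gamma/2+o(1)$. By independence, $\mathbb E_0|V(y)|=o(1)$ uniformly in $y$.

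Let $g$ have density $\prod_j(1+\cos2\pi g_j)$ on $\mathbb T^k$. Up to a discretization error $o(1)$, a planted $g_a$ is obtained from $g$ by adding $1/2$ in the coordinates where $\theta_av_{a,j}=-1$. This turns $S_{v_a}(y+g_a)$ into $\theta_aS(y+g)$. Hence
$$
\mathbb E_\lambda V(y)=\frac{\lambda|J|}{2n}\big(\mathbb E|S(y+g)|-\gamma\big)+o(1).
$$
Now use $\sigma(A+B)\ge\sigma(A)+\mathbf 1_{A>0}B$. The expected integrated lifts differ by at least
$$
\frac{\lambda|J|}{4n}\operatorname{Cov}\big(\mathbf 1_{|S(y)|>\gamma},\,|S(y+g)|\big)-o(1),
$$
where $y$ is uniform and independent of $g$.

As $k\to\infty$, the pair $\sqrt{8k}\,(S(y),S(y+g))$ converges in law, with bounded second moments, to standard Gaussians $(U,U')$ of correlation $1/2$. So $\sqrt{8k}$ times the covariance tends to $\operatorname{Cov}(\mathbf 1_{|U|>\sqrt{2/\pi}},|U'|)$. This limit is positive because $\mathbb E[\,|U'|\mid U]$ is strictly increasing in $|U|$. The lemma follows from $|J|\ge n/3$ and (2). ∎

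### B.3 Choosing Where to Plant

The network $\Phi$ has at most $M=Lm^2k$ filters. Choose a probability measure $\Lambda$ on $\mathbb Z_N$ such that $|w(s)|\le M\Lambda(s)$ for all of them. Put $\Gamma=(2D+1)^k$ and $R=\lceil\log_2\Gamma\rceil$. Choose $\delta>0$ with
$$
\Gamma M^2(R+4)\delta\le1,\qquad M\delta\le\eta^2.
$$
Let $\mathcal A=\{s:\Lambda(s)>\delta\}$, so that $|\mathcal A|\le1/\delta$.

Choose an integer $Z$ large enough for two conditions. First, $(L+1)(2Z+1)^{k/\delta}2^{-Z}\le\eta$. Second, every $\pi L$-Lipschitz function on a torus of dimension at most $k/\delta$ is within $\eta$ of its Fejér mean of degree $Z$.

**Clusters.** We use a finite form of the concentration-compactness decomposition. While some ball of radius $R$ contains unassigned points of total $\Lambda$-mass more than $\delta$, assign those points to its center. This produces at most $1/\delta$ centers. Afterwards, every ball of radius $R$ contains unassigned mass at most $\delta$. Write $c(s)$ for the center of an assigned point $s$.

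**Frozen Indices.** An index $a\in[n]$ is *frozen* in any of the following cases.

1. $\Lambda\{s\text{ assigned}:a\in\operatorname{supp}(s-c(s))\}>\delta$.
2. $a\in\operatorname{supp}(c-c')$ for two centers at distance at most $3R$.
3. $a\in\operatorname{supp}t$ for some $t=\sum_{s\in\mathcal A}\zeta_ss$ with integers $|\zeta_s|\le Z$ and $|\operatorname{supp}t|\le Z$.

At most $R/\delta+3R/\delta^2+Z(2Z+1)^{1/\delta}$ indices are frozen, and this number does not depend on $n$. For an assigned $s$, let $O(s)$ be the set of unfrozen indices in $\operatorname{supp}(s-c(s))$.

**Light Labels.** A label $v$ is *light* if
$$
\Lambda\{s\text{ assigned}:O(s)=\{a\}\text{ for some $a$ with }v_a=v\}\le2^{1-k}.
$$
These sets are disjoint, so at least half of the labels are light. Let $J$ be the set of unfrozen indices with a light label. For large $n$ we have $|J|\ge n/3$.

### B.4 The Response of a Narrow Network

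Given $I$, call $s\notin\mathcal A$ *discarded* if it is assigned, $O(s)\subseteq I$ and $|O(s)|\ge2$. The other points outside $\mathcal A$ are *kept*. Each point is discarded with probability at most $\lambda^2$. The next lemma says that the kept part of a filter is spread over the torus.

**Lemma 3.** For a filter $w$ of $\Phi$, let $f=\sum_{s\text{ kept}}w(s)F(\cdot-\varphi(s))$. Under both $\mathbb P_0$ and $\mathbb P_\lambda$, we have $\mathbb E\|f\|_2^2\le7Mk$.

*Proof.* Put $G=F\star F$. Then $0\le G\le\Gamma$. Its Fourier coefficients have the form $\prod_j\psi(\xi_j)$, where $\psi$ is even, is supported in $[-D,D]$, takes values in $[0,1]$, and has $\psi(0)=1$. Moreover,
$$
\|f\|_2^2\le\sum_{s,s'\text{ kept}}|w(s)||w(s')|\,G(\varphi(s-s')).\tag{3}
$$
Call a pair $s,s'\notin\mathcal A$ *close* if its distance is at most $R$. If both points of a close pair are assigned, their centers are within distance $3R$. By rule 2, the centers then agree on all unfrozen indices.

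A close pair is *exceptional* in any of the following cases.

- One of its points is unassigned. These pairs have $\Lambda\otimes\Lambda$-measure at most $2\delta$.
- Both are assigned and $O(s)\cap O(s')\ne\emptyset$. By rule 1 and $|O(s)|\le R$, these pairs have measure at most $R\delta$.
- Both are assigned, they agree on all frozen indices, and $O(s)$ or $O(s')$ is empty. If $O(s')=\emptyset$, then $s'$ equals $s$ on frozen indices and $c(s)$ on the others, so $s$ determines $s'$. Since $s'\notin\mathcal A$, and by symmetry, these pairs have measure at most $2\delta$.

We condition on $I$ and split the expectation of (3) into four parts.

*(i) Pairs with $\operatorname{supp}(s-s')\not\subseteq I$.* Multiplication by an integer $0<|\xi_j|\le D$ preserves supports. So (F2) gives $\mathbb E[G(\varphi(s-s'))\mid I]=1$. These pairs contribute at most $1$.

In the remaining parts, $\operatorname{supp}(s-s')\subseteq I$.

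*(ii) Pairs that are not close.* The inclusion has probability at most $\lambda^R\le1/\Gamma$. These pairs contribute at most $1$.

*(iii) Exceptional pairs.* These contribute at most $\Gamma M^2(R+4)\delta\le1$.

*(iv) All other pairs.* Since $I$ has no frozen index, $\operatorname{supp}(s-s')$ is the disjoint union of the nonempty sets $O(s)$ and $O(s')$. Both sets lie in $I$, and both points are kept. Hence $O(s)=\{a\}$ and $O(s')=\{a'\}$, for distinct planted indices with light labels.

Thus $\varphi(s-s')=\alpha g_a+\alpha'g_{a'}$ for nonzero residues $\alpha,\alpha'$. Given $\theta_a$, the mean of $e(ug_{a,j})$ is $1$ if $u\equiv0$, is $\theta_av_{a,j}/2$ if $u\equiv\pm1$, and is $0$ otherwise, with congruences modulo $p_a$. Since $p_a>2D$, at most one pair $\pm\xi$ in $[-D,D]$ has $\alpha\xi\equiv\pm1$. Given $I,\theta_a,\theta_{a'}$, the mean of $G(\varphi(s-s'))$ is therefore $\prod_j(1+\tau v_{a,j}v_{a',j})$ for some $|\tau|\le1/2$. This is at most $Q(v_a,v_{a'})$, where
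$$
Q(v,v')=\max_{|\tau|\le1/2}\prod_j(1+\tau v_jv_j').
$$
Group the vectors $v'$ by their Hamming distance $r$ from $v$. Since $\binom kr2^{-k}(1+\tau)^{k-r}(1-\tau)^r\le1$ for every such $\tau$, we get $2^{-k}\sum_{v'}Q(v,v')\le k+1$. By lightness, these pairs contribute at most
$$
\sum_s|w(s)|\cdot M\,2^{1-k}\max_v\sum_{v'}Q(v,v')\le2M(k+1).
$$
The total is at most $3+2M(k+1)\le7Mk$. ∎

**Lemma 4.** Let $H$ be admissible with $\int H=0$, let $\|f\|_1\le1$, and let $\beta>0$. Then $\|H\|_2^2\le1/k$ and
$$
\|f\star H\|_2^2\le\frac1k\Big(\beta+2\|f\|_2^2\,e^{-2\beta^2k}\Big).
$$

*Proof.* The first bound follows from the Efron–Stein inequality. Let $A(u)=\int H(y)H(y+u)\,dy$, so that $\int A=0$ and $|A|\le1/k$.

Suppose $u$ and $u'$ differ only in coordinate $j$, and let $\mathbb E_j$ denote integration over $y_j$. The difference $H(y+u)-H(y+u')$ integrates to zero over $y_j$. Hence
$$
|A(u)-A(u')|=\Big|\int(H-\mathbb E_jH)(y)\,\big(H(y+u)-H(y+u')\big)\,dy\Big|\le\frac1{k^2}.
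$$
By McDiarmid's inequality, the set $\{|A|>\beta/k\}$ has measure at most $2e^{-2\beta^2k}$.

Finally, $\|f\star H\|_2^2=\int AB$, where $B(u)=\int f(y)f(y+u)\,dy$. We have $\|B\|_1\le1$ and $\|B\|_\infty\le\|f\|_2^2$. Split the integral according to whether $|A|\le\beta/k$. ∎

**Lemma 5.** Under (1),
$$
|\mathbb E_\lambda\Phi-\mathbb E_0\Phi|\le6L\lambda^2/\sqrt k+(2L+7)\eta+o(1).
$$

*Proof.* Replace each lifted filter $\varphi_*w$ by
$$
w^\circ=\sum_{s\in\mathcal A}w(s)\delta_{\varphi(s)}+\Big(\sum_{s\notin\mathcal A}w(s)\Big)\,dy,
$$
which also has total variation at most $1$. Let $\Phi^\circ$ be the integrated output of the resulting network.

*Step 1: $\Phi^\circ$ has almost the same mean under both distributions.* It is a function of $Y=(\varphi(s))_{s\in\mathcal A}$ that is bounded by $L+1$ and is $\pi L$-Lipschitz. The Fourier coefficients of the law of $Y$ with degree at most $Z$ in each coordinate have the form $\mathbb E\,e(\sum_j\varphi_j(t_j))$. Here $t_j=\sum_{s\in\mathcal A}\zeta_{s,j}s$ with $|\zeta_{s,j}|\le Z$.

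If all $t_j$ vanish, this coefficient is $1$ under both distributions. Suppose some $t_j\neq0$. By (F2), the coefficient is $0$ under $\mathbb P_0$, and its modulus is at most $\Pr(\operatorname{supp}t_j\subseteq I)$ under $\mathbb P_\lambda$. By rule 3, this support either contains a frozen index or has more than $Z$ elements, so the probability is at most $2^{-Z}$. The choice of $Z$ gives $|\mathbb E_\lambda\Phi^\circ-\mathbb E_0\Phi^\circ|\le3\eta$.

*Step 2: replacing a first-layer filter.* We have
$$
\|(\varphi_*w-w^\circ)\star X_j\|_\infty\le\Big|\sum_{s\notin\mathcal A}w(s)e(\varphi_j(s))\Big|.
$$
By (F1), the right side has second moment $\sum_{s\notin\mathcal A}w(s)^2\le M\delta\le\eta^2$.

*Step 3: replacing a later filter.* Let $H$ be admissible and put $H_0=H-\int H$. Then
$$
(\varphi_*w-w^\circ)\star H=\sum_{s\notin\mathcal A}w(s)H_0(\cdot+\varphi(s)).
$$
The discarded terms have $L^2$ norm at most $k^{-1/2}\sum_{s\text{ discarded}}|w(s)|$, whose mean is at most $\lambda^2/\sqrt k$. The sum of the kept terms is within $\eta$ of $f\star H_0$, with $f$ as in Lemma 3.

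Apply Lemma 4 with $\beta=\lambda^4$. Its bound does not depend on $H$. Lemma 3 and (1) give $\mathbb E\sup_H\|f\star H_0\|_2^2\le3\lambda^4/k$. Thus, under either distribution,
$$
\mathbb E\sup_{H\text{ admissible}}\|(\varphi_*w-w^\circ)\star H\|_2\le3\lambda^2/\sqrt k+\eta.
$$

*Step 4: summing the errors.* The supremum in Step 3 allows the hidden signals to depend on $\varphi$. Layers are nonexpansive in $\mathbb E_j\|\cdot\|_2$, so the errors add over the $L$ layers. With (2), under either distribution,
$$
\mathbb E|\Phi-\Phi^\circ|\le L(3\lambda^2/\sqrt k+\eta)+2\eta+o(1).
$$
Combine this with Step 1. ∎

*Proof of Theorem 2.* Since $6KL\lambda=c_0/2$, Lemmas 2 and 5 give
$$
2\|\Theta_{k,n}-K\Phi\|_\infty\ge\frac{c_0\lambda}{2\sqrt k}-K(2L+11)\eta-o(1).
$$
Choose $\eta$ small and then $n$ large. ∎

*Proof of the lower bound in Theorem 1.* Put $T=C^L/\epsilon$, $K=1$, $\lambda=c_0/(12L)$ and $k=\lfloor(c_0\lambda T/5)^2\rfloor$. Since $T\ge C^3$ and $T\ge c_1L^6$, we have $T\ge c_1^{2/3}CL^4$. For large $c_1$ it follows that $k\ge\max(k_0,C^2)$.

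Multiply the weights of $\Theta_{k,n}$ by $C$, and the biases of its two hidden layers by $C$ and $C^2$. The biases remain bounded by $C$, because $\gamma\le k^{-1/2}\le1/C$. Append $L-3$ single-channel layers with weight $C$ and zero bias. The result is a $C$-dense separable network of depth $L$ that computes $C^L\Theta_{k,n}$.

A $C$-dense $\epsilon$-approximant of depth $L$ and width $m$ normalizes to a network $\Phi$ with $\|\Theta_{k,n}-\Phi\|_\infty\le1/T\le c_0\lambda/(5\sqrt k)$. For large $n$, Theorem 2 excludes every $m$ that satisfies (1).

Let $u=\lambda^8k$. Then $u\ge cT^2/L^{10}\ge cc_1^2L^2$ for an absolute constant $c>0$. For large $c_1$ we therefore have $7Lk^2\lambda^{-4}=7Lu^2\lambda^{-20}\le e^u$. So (1) holds for all $m\le e^{u/2}$, and $\log m_{\rm sep}\ge u/2$. ∎

## C Proofs for General Convolutions

We first show that narrow networks compute few essentially different functions, although each filter has $N$ parameters. The argument is a layerwise version of the Alon–Roichman sparsification [AR94].

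**Lemma 6.** Fix $C,L,\epsilon$. The $C$-dense networks of depth $L$, with one input channel and width at most $m$, are covered by $\exp(O(m\log^2(4mN)))$ uniform balls of radius $\epsilon$.

*Proof.* Assume $\epsilon\le1$. Normalize the network, and put $\delta=\epsilon/(2L^2C^L)$ and $n=\lceil4m\delta^{-2}\log(4mN)\rceil$.

Consider a layer with $d$ input and $d'$ output channels, and let $r=\lceil n/d'\rceil$. For each output channel $i$, draw $r$ independent samples as follows. Choose $j$ uniformly. With probability $|w_{ij}(s)|$, the sample is $\operatorname{sign}(w_{ij}(s))\,h_j(\cdot+s)$. With the remaining probability, it is zero. Replace the linear part of $z_i$ by the average of these samples, which is unbiased.

Give both channel spaces their normalized $L^2$ norms. At each of the $N$ frequencies, the sampled operator is a sum of independent matrices $X$. Each has at most one nonzero entry, of modulus $\sqrt{d/d'}/r\le m/n$. Moreover,
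$$
\Big\|\sum\mathbb EXX^*\Big\|\le\frac d{d'r}\le\frac mn,\qquad\Big\|\sum\mathbb EX^*X\Big\|\le\frac1r\le\frac mn.
$$
We use the matrix Bernstein inequality [Tro12]. A sum of independent centered $d'\times d$ matrices, each of norm at most $b$ and with both variance sums of norm at most $v$, has norm at least $\delta$ with probability at most $(d+d')\exp(-\delta^2/(2v+2b\delta/3))$. Here $v=m/n$ and $b=2m/n$, so this probability is at most $1/(2N)$. Hence some sample has operator error at most $\delta$ at every frequency.

Fix such samples and round the biases toward zero to multiples of $\delta$. The new layers still satisfy $0\le h^{(\ell)}\le\ell+1$. Replace the layers from first to last. The layers not yet replaced are nonexpansive, so the output changes by at most $\sum_\ell(\ell+1)\delta\le2L^2\delta$.

Each new layer is specified by its size, at most $n+m$ samples with at most $3mN$ possibilities each, and at most $m$ biases with at most $3/\delta$ possibilities each. ∎

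*Proof of Theorem 3, part 1.* Take a code with $k=\kappa_q(N)$. Perturb the convex coefficients of the tests to rational numbers, so that $z_iT_i(\xi_z)\ge1/(2q)$. Encode a word $\xi$ as the input $\xi/q$.

Choose a probability vector $\omega$ such that $\tau(\xi)=\sum_a\omega_a\xi_a/q$ is injective on $[q]^q$. List its values as $\tau_1<\dots<\tau_r\le1$, and put $\tau_0=0$. The matrix $(\sigma(\tau_a-\tau_{b-1}))_{a,b}$ is triangular with nonzero diagonal. So there is $\rho_q>0$ such that every $g:[q]^q\to[-1,1]$ satisfies
$$
\rho_qg=\frac1r\sum_ba_b\,\sigma(\tau-\tau_{b-1})\qquad\text{for some }|a_b|\le1.
$$
After repeating channels, we obtain for each $z$ a $1$-dense network $\Theta_z$ of depth $2$ that equals $\frac{\rho_q}k\sum_iz_iT_i$ on encoded words. Its signal before pooling lies in $[-1,1]$. To reach depth $L$, add $1$ to this signal, pass it through identity layers, and subtract $1$.

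If $z$ and $z'$ differ in at least $k/4$ places, then $\Theta_z-\Theta_{z'}\ge\rho_q/(4q)$ at the input $\xi_z/q$. Put $\epsilon_q=\rho_q/(20q)$ and $m=m_{\rm conv}(C,L,\epsilon_q,N)$. Every $\Theta_z$ is within $2\epsilon_q$ of a center from Lemma 6.

Messages that share a center differ in fewer than $k/4$ places. By Hoeffding's inequality, each center therefore serves at most $2^ke^{-k/8}$ messages. Hence $k=O(m\log^2(4mN))$. If $m\le N$, this is the claim. If $m>N$, the claim follows from $k\le N\log_2q$. ∎

*Proof of Theorem 3, part 2.* The passage from Rademacher complexity to codes follows [BDG17]. Normalize to $C=1$, and let $\mathcal F=\mathcal F_{\ell,i}/L$, a class bounded by $1$.

Let $\mathrm{fat}(\beta)$ be the largest number of points $j_a$ for which there are thresholds $\theta_a$ such that every sign vector $z$ has some $f\in\mathcal F$ with $z_a(f(j_a)-\theta_a)\ge\beta$ for all $a$. By [MV03, Theorem 1], for $0<t<1$ and any probability measure, $\mathcal F$ has an $L^2$ cover of radius $t$ and size at most $(2/t)^{A\,\mathrm{fat}(ct)}$. Here $A,c>0$ are absolute constants. Massart's finite class bound gives
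$$
\mathrm{Rad}_m(\mathcal F)\le t+\sqrt{2A\,\mathrm{fat}(ct)\log(2/t)/m}.
$$
By Lemma 1, it suffices to show that $\mathrm{fat}(\beta)\le\kappa_q(N)$ for some $q=q(\beta,L)$.

We estimate activations recursively. Round the input down to multiples of $1/n$. To estimate $h_j^{(\ell)}(t)$, draw $n$ signed samples as in Lemma 6, estimate each of them recursively, average, add the bias, and apply $\sigma$. The estimate lies in $[0,L]$ and reads at most $n^\ell$ positions. Its random choices do not depend on $t$ or $x$. Its mean absolute error is at most $1/n+\sum_{l\le\ell}l/\sqrt n\le L^2/\sqrt n$.

Draw one further signed shift from $w_{ij}^{(\ell+1)}$, multiply by $u(t)/L$, and average over $t$ and over all random choices. This defines a $q$-test $T_j$ of the word $t\mapsto(u(t),\lfloor nx(t)\rfloor)$, provided $q\ge n^L+2(n+1)$. For $n\ge(2L/\beta)^2$, it is within $\beta/2$ of $f_{u,x}(j)/L$ for all $u$ and $x$.

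Suppose the points $j_a$ are shattered with thresholds $\theta_a$. Then $|\theta_a|\le1$, so $(T_{j_a}-\theta_a)/2$ are $q$-tests, and they decode every $z$ with margin $\beta/4$. Take also $q\ge4/\beta$. ∎

*Proof of Corollary 1, lower bound.* We use the code of [Efr12] with the digit embedding of [BG20]. Let $M$ be a product of $r$ distinct primes. Grolmusz's theorem [Gro00], in the form given in [Efr12], provides $c>0$ and a set $\mathcal S\subseteq\mathbb Z_M\setminus\{0\}$ of size $2^r-1$ with the following property. For all large $h$ there are $u_i,v_i\in\mathbb Z_M^h$, $i\le k$, such that
$$
\langle u_i,v_i\rangle=0,\qquad\langle u_j,v_i\rangle\in\mathcal S\ \ (j\ne i),\qquad k\ge\exp\Big(\frac{c(\log h)^r}{(\log\log h)^{r-1}}\Big).
$$
Fix a prime $p\equiv1\pmod M$ and an element $\omega\in\mathbb F_p$ of order $M$. Write $P(X)=\prod_{s\in\mathcal S}(X-\omega^s)=\sum_{l<2^r}a_lX^l$, so that $P(1)\ne0$. For $y\in\mathbb Z^h$, let $F_z(y)=\sum_{j:z_j=1}\omega^{\langle u_j,y\rangle}$. Then
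$$
\sum_{l<2^r}a_lF_z(y+lv_i)=\mathbf 1_{z_i=1}\,P(1)\,\omega^{\langle u_i,y\rangle},\tag{4}
$$
which is nonzero exactly when $z_i=1$.

Take $h=\lfloor\log N/(2\log\log N)\rfloor$, $V=2^rM$ and $b=8hV$. For large $N$ we have $8b^h\le N$. For $0\le t<N$, let $y(t)$ be the vector of base-$b$ digits of $t\bmod b^h$, and set $\xi_z(t)=F_z(y(t))$. Let $s_i$ be the integer with digit vector $v_i\in\{0,\dots,M-1\}^h$.

At least $3/4$ of all positions satisfy $t<b^h\lfloor N/b^h\rfloor$ and have all digits below $b-V$. At these positions no carry occurs, so $y(t+ls_i)=y(t)+lv_i$ for $l<2^r$. Consider the test that outputs $+1$ if $\sum_la_l\xi(t+ls_i)\ne0$ and $-1$ otherwise. By (4), it has margin at least $1/2$.

Thus $\kappa_q(N)\ge k$ for $q=\max(p,2^r)$. Apply Theorem 3, absorbing the factor $\log^2N$ by decreasing $c$. The filters in its proof are supported on $\{ls_i:l<2^r\}$, as claimed. ∎

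*Proof of Corollary 1, upper bound.* This is the argument of [KT00]. For large $N$, reveal each position of a word independently with probability $p=(4q^4/N)^{1/q}$. Estimate each term of a test by using only the fully revealed translates of its query set, weighted by their inverse probabilities.

The estimate is unbiased. Each translate meets at most $q^2$ translates, so the variance is at most $q^2p^{-q}/N=1/(4q^2)$. The same bound holds for convex combinations. By Chebyshev's inequality, each bit of a uniformly random message is recovered with probability at least $3/4$.

Fano's inequality now gives $(1-H_2(1/4))\,\kappa_q(N)\le pN\log_2q$, where $H_2$ is the binary entropy. So $\kappa_q(N)=O(N^{1-1/q})$, and Theorem 3 completes the proof. ∎
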